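# Sharp Distortion Bounds for Fast Quantized Johnson–Lindenstrauss Transforms

Claude

*Autonomous unpublished manuscript*

## Abstract

The Quantized Johnson–Lindenstrauss transform (QJL) stores a key as $m$ sign bits and estimates its inner products with unquantized queries. Korakitis and Nakos recently gave an unbiased Gaussian–Hadamard version that runs in $O(d\log d)$ time. To prove concentration, they add either a dither or a random permutation. We ask what each addition does to the error itself.

We determine the worst-case distortion up to absolute constants, throughout the range where it is below one. At failure probability $e^{-L}$, with or without the dither, it is

$$\sqrt{\frac Lm}+\frac{L}{\sqrt d}+\frac{L^{3/2}}{m\log d}.$$

The permutation multiplies the last term by $L/\sqrt{d\log(e+L^3/d)}$ and leaves the other two unchanged.

We also locate a sharp threshold. For $\log d\le L\le d^{1/4}$ and $m\gg L^2$, the permuted estimator matches dense QJL, including the leading constant, exactly when $mL\le(\beta_*+o(1))d$. The constant $\beta_*\approx1.082$ is explicit. With neither dither nor permutation, the match ends strictly earlier.

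## 1 Introduction

A KV cache or vector database must answer inner-product queries from a short description of each stored vector. QJL [19] keeps the norm of a key and the signs of $m$ Gaussian measurements. Its estimator is unbiased. Accuracy $\varepsilon$ with failure probability $\delta=e^{-L}$ takes $m=\Theta(\varepsilon^{-2}L)$ bits, but the dense projection costs $md$ operations.

Korakitis and Nakos [14] reduce this cost to $O(d\log d)$ with two Hadamard transforms separated by a Gaussian diagonal. The rows remain Gaussian, so unbiasedness survives. They are dependent, however, and the sign function is discontinuous. Two modifications are analyzed in [14]:

- **D-FQJL** adds noise before taking signs. It is shown to work for $m\gtrsim\varepsilon^{-2}L(L+\log d)$.
- **P-FQJL** inserts a random permutation. It is shown to work for $m\gtrsim\varepsilon^{-2}(L+\log d)$, subject to an upper bound on $m$ that forces $\varepsilon\gtrsim d^{-1/4}$.

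No guarantee is given for the unmodified estimator, and no lower bound for any of the three. This leaves a natural question: *do the dither and the permutation improve the estimator, or only its analysis?*

**Contributions.** We answer this with matching upper and lower bounds. If $L\ge C\varepsilon\sqrt d$, none of the three estimators reaches accuracy $\varepsilon$, even with all $d$ rows. If $L\le c\varepsilon\sqrt d$, the least number of bits has the following order.

| Estimator | Sufficient by [14] | Necessary and sufficient |
|---|---|---|
| Unmodified | no bound | $\dfrac L{\varepsilon^2}+\dfrac{L^{3/2}}{\varepsilon\log d}$ |
| D-FQJL | $\dfrac{L(L+\log d)}{\varepsilon^2}$ | $\dfrac L{\varepsilon^2}+\dfrac{L^{3/2}}{\varepsilon\log d}$ |
| P-FQJL | $\dfrac{L+\log d}{\varepsilon^2}$, restricted range | $\dfrac L{\varepsilon^2}+\dfrac{L^{5/2}}{\varepsilon\log d\,\sqrt{d\log(e+L^3/d)}}$ |

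Thus the dither never changes the order of the error, while the permutation can save a polynomial factor when $\delta$ is very small. For polynomially small $\delta$, neither is needed. For P-FQJL we also find the exact point at which the leading constant of dense QJL is lost.

### 1.1 Related Work

**Gaussian–Hadamard sketches.** Hadamard preconditioning is due to Ailon and Chazelle [2]. The permuted sketch appears in hashing [9] and kernel approximation [15]. Cherapanamjeri and Nelson [7] prove uniform concentration for Lipschitz functions of Hadamard transforms with Gaussian diagonals. To our knowledge, the bounds of [14] are the best previous ones for the estimators studied here.

**Other fast quantizers.** Smola [17] studies one-bit estimators for a different sketch, whose second stage is sparse. The works [3, 11, 21] treat coordinate distributions, bias and quantization error for transforms with sign diagonals. Our lower bounds concern the sketches of [14], not all fast transforms.

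**Techniques.** Indicators of subspaces are familiar hard inputs for Hadamard sketches [4, 10]. Our upper bounds use the Gaussian Hölder inequality of Chen, Dafnis and Paouris [6] and the iterated Sobolev argument of Adamczak and Wolff [1]. The threshold proof borrows the idea of covering by convex sets from nonlinear large deviations [8].

## 2 Preliminaries

Let $d\ge2$ be a power of two, and index coordinates by $\mathbb F_2^{\log_2d}$. Put $W_{ij}=(-1)^{i\cdot j}$ and $H=W/\sqrt d$. The following objects are independent:

- a uniform sign vector $\zeta\in\{\pm1\}^d$;
- standard Gaussian vectors $g,\xi\in\mathbb R^d$;
- a uniform set $I$ of $m$ indices, where $1\le m\le d$.

We write $D_x=\operatorname{diag}(x)$, and $S_I$ restricts a vector to $I$. The Euclidean norm is $|\cdot|$, the operator norm is $\|\cdot\|$, and $\|Z\|_p=(\mathbb E|Z|^p)^{1/p}$. Logarithms are natural. The constants $c,C,L_0$, and those implicit in $\lesssim$ and $\asymp$, are positive and absolute.

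## 3 The Distortion of Fast Quantized JL Transforms

### 3.1 The Shared Sketch and Its Sources of Error

**Definition 1 (Estimators of [14]).** Let $T=S_IWD_g\Pi HD_\zeta$ and $c_\sigma=\sqrt{\pi(1+\sigma^2)/2}$. For unit vectors $q,k$, set

$$\hat e(q,k)=\frac{c_\sigma}{m}\big\langle Tq,\operatorname{sign}(Tk+\sigma S_I\xi)\big\rangle .$$

In **D-FQJL**, $\Pi$ is the identity and $0\le\sigma\le1$. In **P-FQJL**, $\Pi$ is an independent uniform permutation matrix and $\sigma=0$.

The range of $\sigma$ includes the unmodified estimator, $\sigma=0$, and the value $\sigma=1$ favored in [14]. General vectors are handled by rescaling. Conditionally on $(\zeta,\Pi,I)$, every row contributes an unbiased estimate of $\langle q,k\rangle$ [14].

**Definition 2 (Distortion).** Let $\varepsilon_D(m,d,L)$ be the least $\varepsilon$ such that D-FQJL satisfies

$$\mathbb P\big[\,|\hat e(q,k)-\langle q,k\rangle|>\varepsilon\,\big]\le e^{-L}\qquad\text{for all unit }q,k.$$

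Define $\varepsilon_P(m,d,L)$ in the same way for P-FQJL.

With $\ell=\log(e+L^3/d)$, the relevant quantities are

$$t_1=\sqrt{\frac Lm},\qquad t_2=\frac L{\sqrt d},\qquad t_D=\frac{L^{3/2}}{m\log d},\qquad t_P=t_D\cdot\frac{L}{\sqrt{d\ell}}.$$

The first is the error of $m$ independent rows. To see where the others come from, let $q=k$ be the normalized indicator of an $n$-element subspace $V$. With probability $2^{-n}$, all signs on $V$ are positive. The first Hadamard transform then sends $k$ to a vector supported on $V^\perp$, so only $d/n$ Gaussians are used. Taking $n\asymp L$ produces the error $t_2$.

Without a permutation, the measurements are also constant on cosets of $V$. For $n\asymp L/\log d$, the sample contains all of $V$ with probability at least $e^{-O(L)}$. One Gaussian of size $\sqrt L$ is then counted $n$ times, which produces $t_D$.

### 3.2 D-FQJL: The Effect of the Dither

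These three mechanisms account for the whole error.

**Theorem 1 (D-FQJL distortion).** For all $m\le d$, $L\ge L_0$ and $\sigma\in[0,1]$,

$$\min\{1,\varepsilon_D\}\asymp\min\{1,\;t_1+t_2+t_D\}.$$

The proof is in Appendices B.1–B.4.

The upper bound needs no dither because the sketch smooths itself. Split the Gaussians according to the size of their coefficients. Those with small coefficients are controlled by a Hölder inequality that requires no continuity. Averaging over them smooths the sign function, and the remaining Gaussians can then be handled by differentiation.

### 3.3 P-FQJL: The Effect of the Permutation

A permutation does not change how many Gaussians are used, so $t_2$ remains. It does break up the repeated measurements. A weaker form of repetition survives when unusually many active coordinates are sent into the annihilator of a sampled subspace.

**Theorem 2 (P-FQJL distortion).** For all $m\le d$ and $L\ge L_0$,

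$$\min\{1,\varepsilon_P\}\asymp\min\{1,\;t_1+t_2+t_P\}.$$

The proof is in Appendices B.1–B.4.

One row of dense QJL has variance $\pi/2-\langle q,k\rangle^2$. Its worst-case distortion is therefore asymptotic to $\varepsilon_0:=\sqrt{\pi L/m}$ when $1\ll L\ll m$. Theorem 2 suggests that the fast estimator departs from this value when $mL$ is of order $d$. To locate the transition, define

$$\Psi(\theta)=\frac{1+\theta}2\log(1+\theta)+\frac{1-\theta}2\log(1-\theta),\qquad 
\kappa=\max_{0<\theta\le1}\frac{\theta^4}{\Psi(\theta)},\qquad \beta_*=\frac\pi{2\kappa}.$$

Numerically, $\kappa\approx1.452$ and $\beta_*\approx1.082$.

**Theorem 3 (Threshold for matching dense QJL).** Let $d\to\infty$ with $\log d\le L\le d^{1/4}$, $m/L^2\to\infty$ and $mL/d\to\beta\in[0,\infty)$.

1. If $\beta\le\beta_*$, then $\varepsilon_P/\varepsilon_0\to1$.
2. If $\beta>\beta_*$, then $\liminf\varepsilon_P/\varepsilon_0>1$.
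3. If $\sigma=0$ and $\beta>\frac{2\pi\log2}{\pi+2}\approx0.847$, then $\liminf\varepsilon_D/\varepsilon_0>1$.

The proof is in Appendix B.5.

### 3.4 Space Complexity

A key occupies $m$ bits and one scalar. Solving Theorems 1 and 2 for $m$ gives the following.

**Corollary 1 (Embedding dimension).** Let $\varepsilon\le c$ and $L\ge L_0$. If $L\ge C\varepsilon\sqrt d$, no $m\le d$ gives distortion at most $\varepsilon$. If $L\le c\varepsilon\sqrt d$, the least such $m$ has order

$$m_D=\frac L{\varepsilon^2}+\frac{L^{3/2}}{\varepsilon\log d}\quad\text{for D-FQJL},\qquad 
m_P=\frac L{\varepsilon^2}+\frac{L^{5/2}}{\varepsilon\sqrt{d\ell}\,\log d}\quad\text{for P-FQJL}.$$

In the feasible range, the dense order $\varepsilon^{-2}L$ is attained by the unmodified estimator whenever $L\le\log^2d$. It is attained by P-FQJL whenever $L\le d^{1/3}$.

## 4 Application: KV-Cache Compression

The attention scores of a query $q$ are the softmax of the logits $\langle q,k_j\rangle/\sqrt d$.

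**Corollary 2 (Key-cache distortion).** Fix $q,k_1,\dots,k_n$ of norm at most $r$, and let $0<\gamma\le1$. Put $\varepsilon=\gamma\sqrt d/(4r^2)$ and $L=\max\{L_0,\log(n/\delta)\}$. Suppose that $\varepsilon<1$ and $r^2L\le c\gamma d$.

If $Cm_D\le m\le d$, then with probability at least $1-\delta$, D-FQJL approximates every attention score within relative error $\gamma$. The same holds for P-FQJL if $Cm_P\le m\le d$.

The proof is in Appendix B.6.

For $L\le d^{1/3}$, P-FQJL thus needs $O(r^4L/(\gamma^2d))$ bits per key for all $r^2\lesssim\gamma d/L$. The corresponding guarantee in [14] requires $r^2\lesssim\gamma d^{3/4}$.

## 5 Connection to TurboQuant

TurboQuant [20] applies QJL to the residual of a first quantizer, and [14] proposes the fast estimators for this stage. If the first quantizer is independent of the sketch, our upper bounds apply conditionally, with the error scaled by the norm of the residual. In particular, the dither can be omitted. The lower bounds use special inputs, which a randomized first stage need not produce.

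## 6 Conclusion

The error of the Gaussian–Hadamard estimator has three sources: ordinary sampling, too few active Gaussians, and repeated measurements. At the level of orders, the dither affects none of them and the permutation reduces only the third. For the unmodified estimator, Theorem 3 gives only an upper bound on the threshold, and its exact value remains open.

## A Toolkit

**(T1) Gaussian Hölder inequality [6, Theorem 1].** Let $G_1,\dots,G_d$ be centered, jointly Gaussian vectors, and let $\Lambda\ge1$. Suppose that their joint covariance is at most $\Lambda$ times its block diagonal, in the semidefinite order. Then for nonnegative measurable $f_i$,

$$\mathbb E\prod_if_i(G_i)\le\prod_i\|f_i(G_i)\|_\Lambda .$$

**(T2) Gaussian estimates [1, 5].** For locally Lipschitz $F$ and $p\ge2$,

$$\operatorname{Var}F(g)\le\mathbb E|\nabla F|^2,\qquad \|F-\mathbb EF\|_p\le C\sqrt p\,\big\||\nabla F|\big\|_p .$$

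For a nonzero real vector $\lambda$ and $u>0$,

$$\mathbb P\Big[\Big|\sum_j\lambda_j(g_j^2-1)\Big|\ge2|\lambda|\sqrt u+2\|\lambda\|_\infty u\Big]\le2e^{-u}.$$

Cauchy–Schwarz applied to the density of $g+w$ gives $\mathbb P[g\in A]\ge e^{-|w|^2}\,\mathbb P[g+w\in A]^2$.

**(T3) Bennett's inequality in moment form [5].** Let $U_j$ be independent and centered, with $|U_j|\le M$ and $\sum_j\mathbb EU_j^2\le v$. For $p\ge1$,

$$\Big\|\sum_jU_j\Big\|_p\lesssim\sqrt{pv}+\frac{pM}{\log(e+pM^2/v)}.$$

The same bound holds for $U_j=\phi_j(y_j-\mathbb Ey_j)$, where $\phi$ is fixed and $y$ is a uniform permutation of a fixed vector. Indeed, the terms with $\phi_j>0$ are negatively associated [13], as are those with $\phi_j<0$. Each group therefore satisfies Bennett's bound on the moment generating function.

**(T4) Decoupling [18, Section 6.1].** Let $\chi$ have independent centered entries, and let $\chi'$ be an independent copy. For every square matrix $A$ and $p\ge1$,

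$$\Big\|\sum_{i\ne j}A_{ij}\chi_i\chi_j\Big\|_p\le4\Big\|\sum_{i,j}A_{ij}\chi_i\chi'_j\Big\|_p.$$

**(T5) Convex sets [5, 16].** For closed convex $\mathcal K\subset\mathbb R^d$, Talagrand's inequality and the multivariate Chernoff bound give

$$\mathbb P[\zeta\in\mathcal K]\;\mathbb P[\operatorname{dist}(\zeta,\mathcal K)>4\sqrt u]\le e^{-u},\qquad
\mathbb P[\zeta\in\mathcal K]\le\exp\Big(-\inf_{\theta\in\mathcal K\cap[-1,1]^d}\sum_x\Psi(\theta_x)\Big).$$

For any seminorm $\|\cdot\|_*$, the dual Sudakov inequality covers a Euclidean ball of radius $R$ by at most $\exp(C(R\,\mathbb E\|g\|_*/\tau)^2)$ seminorm balls of radius $\tau$.

**(T6) Sampling without replacement [12, Theorem 1.1].** Let $x_1,\dots,x_d$ have mean $\bar x$ and variance $s^2>0$, with $|x_i-\bar x|\le Ms$. Put $w^2=m(1-m/d)>0$. For $0\le t\le cw/M$,

$$\mathbb P\Big[\sum_{i\in I}(x_i-\bar x)\ge tsw\Big]=\mathbb P[\mathcal N(0,1)\ge t]\,\exp\big(O((1+t)^3M/w)\big).$$

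## B Detailed Proofs

Fix unit vectors $q,k$. Write $q=\rho k+\rho'z$, where $z$ is a unit vector orthogonal to $k$ and $\rho^2+\rho'^2=1$. Define

$$v_j=\big((\Pi HD_\zeta k)_j,\,(\Pi HD_\zeta z)_j\big)\in\mathbb R^2,\qquad a=\Pi HD_\zeta q,\qquad G_i=\sum_jW_{ij}g_jv_j .$$

Then $\sum_jv_jv_j^{\mathsf T}=\mathrm{Id}$ and $|a_j|\le|v_j|$. Given $(\zeta,\Pi)$, each $G_i$ is standard Gaussian. Let $Y_i$ be its first coordinate, and put $X_i=\langle(\rho,\rho'),G_i\rangle$.

The estimator $\hat e$ is the average of $c_\sigma X_i\operatorname{sign}(Y_i+\sigma\xi_i)$ over $i\in I$. Let $\bar e$ be the average over all $d$ indices. We bound $\bar e-\rho$ and $\hat e-\bar e$ separately.

**Lemma 1 (Spreading).** For $L\ge1$, with probability at least $1-e^{-2L}$ over $\zeta$,

$$d\max_j|v_j|^2\le C(L+\log d),\qquad d\sum_j|v_j|^4\le CL.\tag{1}$$

*Proof.* Neither quantity depends on $\Pi$. Hoeffding's inequality gives $\mathbb P[d|v_j|^2>t]\le4e^{-t/4}$, and a union bound gives the first claim. The weights $|v_j|^2/2$ sum to one, so by Jensen's inequality

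$$\exp\Big(\frac d{16}\sum_j|v_j|^4\Big)\le\frac1{2d}\sum_jd|v_j|^2e^{d|v_j|^2/8}.$$

The right side has bounded expectation, and Markov's inequality gives the second claim. ∎

### B.1 The Average over All Rows

**Lemma 2 (Smooth averages).** Fix any vectors $v_j\in\mathbb R^2$ with $\sum_jv_jv_j^{\mathsf T}\preceq\mathrm{Id}$, and define $G_i$ as above. Let $\Phi$ be even and smooth, with $\|\nabla^2\Phi(x)\|\le B(1+|x|)$. Then $F(g)=\frac1d\sum_i\Phi(G_i)$ satisfies, for $p\ge2$,

$$\|F-\mathbb EF\|_p\lesssim\sqrt{p\,\mathbb E|\nabla F|^2}+Bp\sqrt{p+\log d}\,\max_j|v_j|^2,\tag{2}$$

$$\mathbb E|\nabla F|^2\lesssim B^2\sum_j|v_j|^4.\tag{3}$$

*Proof.* Put $M_i=\nabla^2\Phi(G_i)$ and $\widehat M(h)=\frac1d\sum_iW_{ih}M_i$. Then

$$\partial_j\partial_{j'}F=v_j^{\mathsf T}\widehat M(j+j')v_{j'}.$$

Cauchy–Schwarz and Parseval's identity bound the Frobenius norm:

$$\|\nabla^2F\|_{\mathrm F}^2\le\sum_h\|\widehat M(h)\|_{\mathrm F}^2\sum_j|v_j|^2|v_{j+h}|^2\le\Big(\frac1d\sum_i\|M_i\|_{\mathrm F}^2\Big)\sum_j|v_j|^4.$$

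Since $F$ is even, $\mathbb E\nabla F=0$. The Poincaré inequality in (T2), applied to each partial derivative, proves (3).

For a unit vector $x$, put $U_i=\sum_jW_{ij}x_jv_j$. Then $x^{\mathsf T}(\nabla^2F)x=\frac1d\sum_iU_i^{\mathsf T}M_iU_i$ and $\frac1d\sum_i|U_i|^2=\sum_jx_j^2|v_j|^2$. Hence

$$\|\nabla^2F\|\le B\big(1+\max_i|G_i|\big)\max_j|v_j|^2.$$

Apply the moment inequality in (T2) to $F$ and then to $|\nabla F|$. Since $\|\max_i|G_i|\|_p\lesssim\sqrt{p+\log d}$, this proves (2). ∎

**Lemma 3 (Concentration without a dither).** Let $2\le L\le\sqrt d$, and fix $(\zeta,\Pi)$ satisfying (1). For every $\sigma\in[0,1]$,

$$\|\bar e-\rho\|_L\lesssim L/\sqrt d.$$

*Proof.* **Step 1: Split the coordinates.** Let $\Lambda$ be a sufficiently large constant multiple of $L$. Call $j$ *heavy* if $d|v_j|^2>\Lambda$, and *light* otherwise. By (1),

$$\sum_{j\text{ heavy}}|v_j|^2\le\frac d\Lambda\sum_j|v_j|^4\le\frac12,$$

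and there are no heavy indices when $L\ge\log d$. Write $G_i=G_i'+G_i''$ and $X_i=X_i'+X_i''$ for the light and heavy parts. The covariance of $G_i'$ does not depend on $i$, and lies between $\frac12\mathrm{Id}$ and $\mathrm{Id}$.

**Step 2: Control the light part.** For any $x_i\in\mathbb R^2$,

$$\operatorname{Var}\sum_i\langle x_i,G_i'\rangle=\sum_{j\text{ light}}\Big\langle v_j,\sum_iW_{ij}x_i\Big\rangle^2\le\Lambda\sum_i|x_i|^2.$$

So (T1) applies to the vectors $(G_i',\xi_i)$ with exponent $2\Lambda$.

Let $\mathbb E'$ denote expectation with the heavy Gaussians fixed, and put $F=\mathbb E'\bar e$. The $i$-th summand of $\bar e$ is bounded in absolute value by $c_\sigma(|X_i'|+|X_i''|)$. After conditional centering, it is sub-Gaussian with variance proxy $C(1+X_i''^2)$. Thus (T1) gives, for all real $t$,

$$\mathbb E'e^{t(\bar e-F)}\le\exp\Big(\frac{C\Lambda t^2}{d}\Big(1+\frac1d\sum_iX_i''^2\Big)\Big).$$

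We have $\frac1d\sum_iX_i''^2=\sum_{j\text{ heavy}}a_j^2g_j^2$. By (T2) and (1), its square root has $L$-th moment norm at most $1+C\sqrt L\|a\|_\infty\le C$. Therefore $\|\bar e-F\|_L\lesssim\sqrt{L\Lambda/d}\lesssim L/\sqrt d$.

**Step 3: Control the heavy part.** If $L\ge\log d$, then $F=\rho$ and we are done. Otherwise $F=\frac1d\sum_i\Phi(G_i'')$, where $\Phi$ is the summand averaged over $G_i'$ and $\xi_i$. This function is even. Differentiating the density of $G_i'$ twice shows that $\|\nabla^2\Phi(x)\|\le C(1+|x|)$. Lemma 2, applied to the heavy vectors, gives

$$\|F-\rho\|_L\lesssim\frac L{\sqrt d}+\frac{L\log^{3/2}d}{d}\lesssim\frac L{\sqrt d}.\qquad∎$$

### B.2 The Sampling Error

Put $r(h)=\sum_jW_{hj}a_j^2$, which is the conditional covariance of $X_i$ and $X_{i+h}$. Let $R_n$ be the sum of the $n$ largest values of $|r(h)|$. In this subsection and the next, $n=\lceil L/\log d\rceil$.

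**Lemma 4 (Sampling error).** Fix $(\zeta,\Pi)$. For $2\le L\le m$,

$$\|\hat e-\bar e\|_L\lesssim\sqrt{\frac Lm}+\frac{d^{1/20}L\|a\|_\infty}{\sqrt m}+\frac{\sqrt{LnR_n}}m.$$

*Proof.* **Step 1: Remove the quantizer.** For fixed numbers $x_i$ with mean $\bar x$, and independent uniform signs $s_i$,

$$\Big\|\sum_{i\in I}(x_i-\bar x)\Big\|_L\le2\Big\|\sum_{i\in I}s_ix_i\Big\|_L.$$

To see this, use Jensen's inequality to replace $m\bar x$ by the sum over an independent copy $I'$. Match $I\setminus I'$ with $I'\setminus I$ uniformly at random. Exchanging the two members of any pair preserves the joint law, so each pair may be given an independent sign. The triangle inequality leaves two signed sums. Restoring the symmetric terms from $I\cap I'$ only increases their norms.

Apply this conditionally on $(g,\xi)$. The signs $s_i$ absorb the quantizer outputs. Write $X_i=\langle u_i,g\rangle$, where $u_i=(W_{ij}a_j)_j$ is a unit vector. Integrating over $g$ gives

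$$\|\hat e-\bar e\|_L\lesssim\frac{\sqrt L}m\,\Big\|\,\Big|\sum_{i\in I}s_iu_i\Big|\,\Big\|_L.\tag{4}$$

**Step 2: Reduce to one direction.** Let $\chi_i$ be independent and symmetric in $\{-1,0,1\}$, with $\mathbb P[\chi_i\ne0]=m/d$. Put $Z=|\sum_i\chi_iu_i|$. At least $m$ of the $\chi_i$ are nonzero with probability at least $1/2$. Adding symmetric terms increases moments, so the last norm in (4) is at most $2\|Z\|_L$.

Set $\omega=\sup_{|w|=1}\|\sum_i\chi_i\langle u_i,w\rangle\|_L$. Expand $Z^2$ and apply (T4) to its off-diagonal part. Conditioning on $\chi$ in the decoupled sum gives

$$\|Z\|_L^2\le\|Z^2\|_L\le\Big\|\sum_i\chi_i^2\Big\|_L+4\omega\|Z\|_L\le Cm+4\omega\|Z\|_L.$$

Thus $\|Z\|_L\lesssim\sqrt m+\omega$.

**Step 3: Bound $\omega$.** Fix a unit vector $w$, and put $x_i=\langle u_i,w\rangle$. Then $\sum_ix_i^2\le d\|a\|_\infty^2$. The Gram matrix of any $n$ of the $u_i$ has entries $r(i+i')$, so its absolute row sums are at most $R_n$. Hence the $n$ largest $x_i^2$ sum to at most $R_n$. These terms contribute at most $\sqrt{nR_n}$, and every other $|x_i|$ is at most $M=\sqrt{R_n/n}$.

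Apply (T3) to the other terms, with $v=m\|a\|_\infty^2$. If $LM^2/v\ge d^{1/10}$, its second term is $O(LM/\log d)=O(\sqrt{nR_n})$. Otherwise that term is at most $LM\le d^{1/20}\sqrt{Lv}$. In both cases,

$$\omega\lesssim\sqrt{nR_n}+d^{1/20}\sqrt{Lm}\,\|a\|_\infty.$$

Substituting into (4) completes the proof. ∎

We always have $R_n\le n$. The permutation gives a better bound.

**Lemma 5 (Correlations after permutation).** Fix $\zeta$, and put $\Theta=(L+\log d)\,n\|a\|_\infty^2$. With probability at least $1-e^{-2L}$ over a uniform $\Pi$,

$$R_n\lesssim1+\frac{\Theta}{\log(e+\Theta)}.$$

*Proof.* The index $h=0$ contributes $1$. A signed sum of at most $n$ other values $r(h)$ has the form $\sum_j\phi_ja_j^2$, where

$$\sum_j\phi_j=0,\qquad|\phi_j|\le n,\qquad\frac1d\sum_j\phi_j^2\le n.$$

This sum has mean zero over $\Pi$, and (T3) applies with $M=v=n\|a\|_\infty^2$. There are at most $(2d+1)^n\le e^{C(L+\log d)}$ choices of $\phi$. Take $p$ to be a large multiple of $L+\log d$. Markov's inequality and a union bound show that, with the stated probability, all these sums are $O(\sqrt\Theta+\Theta/\log(e+\Theta))$. Finally, $\sqrt\Theta\lesssim1+\Theta/\log(e+\Theta)$. ∎

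### B.3 Upper Bounds in Theorems 1 and 2

We may assume $L\le m$ and $L\le\sqrt d$, since otherwise there is nothing to prove. Then $t_P\le t_D$. Condition on (1) and, for P-FQJL, on the event of Lemma 5. Lemma 3 contributes $O(t_2)$, and the first term of Lemma 4 is $t_1$.

**The second term of Lemma 4.** By (1), it is $O(d^{1/20}L\sqrt{(L+\log d)/(md)})$. There are three cases.

- If $L\le d^{2/5}$, it is $O(t_1)$.
- If $L>d^{2/5}$ and $m\ge Ld^{1/10}$, it is $O(t_2)$.
- Otherwise its ratio to $t_P$ is $O(d^{1/20}\sqrt{m\ell}\,\log d/L)=O(d^{-1/10}\log^{3/2}d)$, so it is $O(t_P)$.

**The third term of Lemma 4.** For D-FQJL, the bound $R_n\le n$ gives $n\sqrt L/m\le t_1+t_D$.

For P-FQJL with $L\le\log d$, we have $n=R_n=1$, and the term is at most $t_1$. If $L>\log d$, then $\Theta\lesssim\Theta_0:=L^3/(d\log d)$. Lemma 5 bounds the term by a constant times

$$\frac Lm+\frac{L^{5/2}}{m\sqrt d\,\log d\,\sqrt{\log(e+\Theta_0)}}.$$

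The first summand is at most $t_1$. If $L^3\le d\log^2d$, the second is at most the first. Otherwise $\Theta_0\ge\sqrt{L^3/d}$, so $\log(e+\Theta_0)\ge\ell/2$ and the second summand is $O(t_P)$.

Thus the conditional norm $\|\hat e-\rho\|_L$ has the claimed order. The error exceeds $e^2$ times this norm with probability at most $e^{-2L}$. The total failure probability is at most $3e^{-2L}\le e^{-L}$. ∎

### B.4 Lower Bounds in Theorems 1 and 2

Fix a small absolute constant $\eta$, and then take $L_0$ large. For each term we exhibit an error of that order with probability at least $e^{-C\eta L}$, where $C$ does not depend on $\eta$. This probability exceeds $e^{-L}$. Throughout, $q=k$.

We use two facts. First, let $U_1,\dots,U_N$ be i.i.d. and centered, with variance bounded below and fourth moment bounded above by absolute constants. Then

$$\mathbb P\Big[\frac1N\sum_iU_i\ge c\min\{1,\sqrt{\eta L/N}\}\Big]\ge e^{-C\eta L}.\tag{5}$$

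Indeed, a sum of $t$ such variables exceeds $c\sqrt t$ with probability at least $c$, by Paley–Zygmund applied to its positive part. Now divide the variables into $\min\{N,\lfloor\eta L\rfloor\}$ nearly equal groups.

Second, let $V$ be a subspace with $n$ elements, and let $k=\mathbf 1_V/\sqrt n$. With probability $2^{-n}$, all signs on $V$ are positive, and then

$$HD_\zeta k=\sqrt{n/d}\;\mathbf 1_{V^\perp}.\tag{6}$$

**The term $t_1$.** Take $k$ to be the basis vector indexed by $0$. For either estimator, the $Y_i$ are independent. So $\hat e$ averages $m$ i.i.d. variables of variance $c_\sigma^2-1\ge\pi/2-1$. By (5), the distortion is at least $c\min\{1,t_1\}$.

**The term $t_2$.** Let $n$ be the largest power of two not exceeding $\min\{\eta L,d\}$, and condition on (6). Only $N=d/n$ entries of $g$ are used. Let $R$ be their Euclidean norm, and condition on their direction and on $I,\Pi,\xi$. For fixed numbers $y_i$,

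$$\hat e=R\cdot\frac{c_\sigma}m\sum_{i\in I}y_i\operatorname{sign}(Ry_i+\sigma\xi_i).$$

The second factor is nondecreasing in $R$. So if $R_1<R_2$ both give $|\hat e-1|\le\varepsilon<1$, then $R_2/R_1\le(1+\varepsilon)/(1-\varepsilon)$.

We have $R^2\le N$ with probability at least $1/2$. By (5), we have $R^2\ge N(1+c\min\{1,t_2\})$ with probability at least $e^{-C\eta L}$. If $\varepsilon$ is a small enough multiple of $\min\{1,t_2\}$, the estimator fails throughout one of these two ranges.

These two bounds settle the cases $L>m$ and $L>\sqrt d$. From now on, $L\le\min\{m,\sqrt d\}$. In particular, $d$ is large.

**The term $t_D$.** We may assume $\eta L\ge\log d$, since otherwise $t_D\lesssim t_1$. Let $n$ be the largest power of two not exceeding $\eta L/\log d$. Condition on (6) and on a sample $I\supseteq V$. Together, these events have probability at least $(2d)^{-n}\ge e^{-2\eta L}$.

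Now $r=\mathbf 1_V$. So the $Y_i$ are constant on cosets of $V$ and independent across cosets. The rows in $V$ contribute

$$A=\frac{c_\sigma}mY_0\sum_{i\in V}\operatorname{sign}(Y_0+\sigma\xi_i),$$

independently of all other rows. With probability at least $1/2$, we have $|Y_0|\le1$, and so $A\le c_\sigma n/m$. With probability at least $2^{-n}e^{-\eta L}$, we have $Y_0\ge\sqrt{\eta L}$ and $\xi_i\ge0$ on $V$, and so $A\ge c_\sigma n\sqrt{\eta L}/m$.

Whatever the other rows contribute, one of these two events gives an error of at least $n(\sqrt{\eta L}-1)/(2m)\gtrsim t_D$.

**The term $t_P$.** We may assume $L^3\ge d\log^2d$, since otherwise $t_P\le t_1$. Let $n_0$ and $n$ be the largest powers of two not exceeding $\eta L$ and $\eta L/\log d$, respectively. Put $\nu=\lfloor\eta L/\ell\rfloor$ and $N=d/n_0$. Then $1\le\nu\le N$ and $d/n\ge2\nu$.

*Step 1: Plant a block of ones.* Let $k$ be the normalized indicator of an $n_0$-element subspace, and condition on (6). After the permutation, the transformed key is $\mathbf 1_J/\sqrt N$ for a uniform $N$-set $J$. Fix a subspace $V$ with $n$ elements. The event $I\supseteq V$ has probability at least $d^{-n}\ge e^{-\eta L}$.

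Reveal elements of $J$ in $\nu$ batches of size $\lfloor N/\nu\rfloor$. Until $\nu$ elements of $V^\perp$ have appeared, each draw lies in $V^\perp$ with conditional probability at least $1/(2n)$. Until then, each batch contains such an element with probability at least

$$c\min\{1,N/(n\nu)\}\ge cd/L^3\ge e^{-C\ell}.$$

Hence $|J\cap V^\perp|\ge\nu$ with probability at least $e^{-C\ell\nu}\ge e^{-C\eta L}$. Condition on such $I$ and $J$, and choose a $\nu$-set $J_0\subseteq J\cap V^\perp$. Then $W_{ij}=1$ on $V\times J_0$.

*Step 2: Shift the Gaussians.* Let $w=\sqrt{\eta L/\nu}\,\mathbf 1_{J_0}$, so that $|w|^2=\eta L$. Replacing $g$ by $g\pm w$ changes $Y_i$ by $\pm\tau$ for each $i\in V$, where

$$\tau=\sqrt{\eta L\nu/N}\asymp\sqrt{L^3/(d\ell)}.$$

Since $L^3/d\ge\log^2d$ is large, $\tau\ge4$.

Here $\hat e(g)=\frac{c_0}m\sum_{i\in I}|Y_i|$ is a sum of convex functions of $g$. With probability at least $1/2$, we have $\sum_{i\in V}|Y_i|\le2n$. In that case

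$$\hat e(g+w)+\hat e(g-w)-2\hat e(g)\ge\frac{c_0}m\sum_{i\in V}(2\tau-2|Y_i|)\ge\frac{n\tau}m.$$

So for one of the three points $g$, $g+w$, $g-w$, the error is at least $n\tau/(4m)\gtrsim t_P$ with probability at least $1/6$. By the shift inequality in (T2), the same error occurs at $g$ with probability at least $e^{-\eta L}/36$. ∎

### B.5 The Sharp Threshold

Now $\sigma=0$, and each summand is $f(G_i)$, where $f(y,y')=\sqrt{\pi/2}\,(\rho y+\rho'y')\operatorname{sign}(y)$. This function is even almost everywhere, and its Hermite expansion is

$$f(x)=\rho+\big(x^{\mathsf T}Ax-\operatorname{tr}A\big)+f_{\ge4}(x),\qquad A=\frac12\begin{pmatrix}\rho&\rho'\\\rho'&0\end{pmatrix}.$$

Since $\frac1d\sum_iG_iG_i^{\mathsf T}=\sum_jg_j^2v_jv_j^{\mathsf T}$, the quadratic part averages to

$$Q=\sum_j\lambda_j(g_j^2-1),\qquad\lambda_j=v_j^{\mathsf T}Av_j.$$

For $\theta\in\mathbb R^d$, define $v_j(\theta)$ by replacing $\zeta$ with $\theta$. Put $\Gamma(\theta)=2d\sum_j(v_j(\theta)^{\mathsf T}Av_j(\theta))^2$. This does not depend on $\Pi$, and the conditional variance of $Q$ is $\Gamma(\zeta)/d$.

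**Lemma 6 (Tail of the conditional variance).** For all unit $q,k$ and all $u\ge1$,

$$\mathbb P\big[\Gamma(\zeta)>\kappa u+Cu^{11/12}\big]\le\exp(-u+Cu^{2/3}).$$

*Proof.* Let $M=(k\;z)A(k\;z)^{\mathsf T}$, so that $2\|M\|_{\mathrm F}^2=1-\rho^2/2\le1$. Parseval's identity and Cauchy–Schwarz give, for $\theta\in[-1,1]^d$,

$$\Gamma(\theta)=2\sum_h\Big(\sum_x\theta_x\theta_{x+h}M_{x,x+h}\Big)^2\le2\|M\|_{\mathrm F}^2\sum_x\theta_x^4\le\kappa\sum_x\Psi(\theta_x).\tag{7}$$

Define the seminorm $\|\theta\|_*=(d\sum_j|v_j(\theta)|^4)^{1/4}$. The same calculation, with the identity in place of $A$, gives $\|\theta\|_*^4\le2\kappa\sum_x\Psi(\theta_x)$. By Hölder's inequality,

$$|\Gamma(\theta)-\Gamma(\theta')|\lesssim\|\theta-\theta'\|_*\,(\|\theta\|_*+\|\theta'\|_*)^3.\tag{8}$$

Fourth moments show that $\mathbb E\|\zeta\|_*$ and $\mathbb E\|g\|_*$ are at most $C$.

By Talagrand's inequality in (T5), except with probability $2e^{-u}$, the vector $\zeta$ is within Euclidean distance $4\sqrt u$ of $\{\|\cdot\|_*\le2C\}$. By dual Sudakov, this neighborhood is covered by $e^{O(u^{2/3})}$ closed seminorm balls of radius $O(u^{1/6})$.

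Discard each ball that contains no $\theta\in[-1,1]^d$ with $\sum_x\Psi(\theta_x)\le u$. By the Chernoff bound in (T5), each discarded ball has probability at most $e^{-u}$. On the remaining balls, (7) and (8) give $\Gamma\le\kappa u+O(u^{1/6}u^{3/4})$. ∎

For the rest of this subsection, assume the hypotheses of Theorem 3. Then $m/d\to0$ and $L/\sqrt d=O(\varepsilon_0)$. All estimates are uniform in $q,k$.

**Lemma 7 (Higher Hermite terms).** For P-FQJL, outside an event of probability $O(e^{-2L})$,

$$\bar e-\rho=Q+o(L/\sqrt d).$$

*Proof.* Condition on (1), so that $d\max_j|v_j|^2\le\Lambda:=CL$. The cross-covariance of $G_i$ and $G_{i+h}$ is $K(h)=\sum_jW_{hj}v_jv_j^{\mathsf T}$. Apply (T3) to its entries, with $M=v=CL/d$ and $p=CL$. A union bound shows that, except with probability $e^{-2L}$ over $\Pi$,

$$\max_{h\ne0}\|K(h)\|\lesssim L/\sqrt d.$$

Also $\sum_h\|K(h)\|_{\mathrm F}^2=d\sum_j|v_j|^4\lesssim L$. Therefore $\sum_h\|K(h)\|^4\le1+CL^3/d\le C$. Fix such a permutation.

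Fix $\omega>0$. Let $\Phi$ be the Ornstein–Uhlenbeck smoothing of $f_{\ge4}$, run for a time so short that $\psi=f_{\ge4}-\Phi$ satisfies $\|\psi(G_i)\|_4\le\omega$. The time can be chosen independently of $\rho$, because $f$ is linear in $(\rho,\rho')$.

The function $\psi$ is centered and bounded by $C(1+|x|^2)$. So $\mathbb Ee^{s\psi(G_i)}\le e^{Cs^2\omega^2}$ for $|s|\le c$, and (T1) gives

$$\mathbb E\exp\Big(\frac s\Lambda\sum_i\psi(G_i)\Big)\le\exp(Cs^2\omega^2d/\Lambda).$$

Take $s=\pm L/(\omega\sqrt d)$, which tends to zero. Then $|\frac1d\sum_i\psi(G_i)|\le C\omega L/\sqrt d$, except with probability $2e^{-2L}$.

Now let $F=\frac1d\sum_i\Phi(G_i)$, and let $F_j,\Phi_j$ denote Hermite components of degree $j$. Only $j\ge4$ occurs, and

$$|\mathbb E\,\Phi_j(G_i)\Phi_j(G_{i+h})|\le\|K(h)\|^j\,\mathbb E\Phi_j(G_i)^2.$$

Since $\|K(h)\|\le1$,

$$\mathbb E|\nabla F|^2=\sum_{j\ge4}j\,\mathbb EF_j^2\le\frac1d\sum_h\|K(h)\|^4\sum_{j\ge4}j\,\mathbb E\Phi_j(G_0)^2=O_\omega(1/d).$$

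The function $\Phi$ satisfies the hypotheses of Lemma 2 with $B=O_\omega(1)$. By (2),

$$\|F\|_L=O_\omega\big(\sqrt{L/d}+L^{5/2}/d\big)=o(L/\sqrt d).$$

Apply Markov's inequality, and let $\omega$ tend to zero sufficiently slowly. ∎

**Proof of Theorem 3.** Put $b=\beta/\beta_*$, so that $2\kappa L^2/(d\varepsilon_0^2)\to b$.

*Step 1: The sampling error.* By Lemmas 1 and 3 and (T2), outside probability $O(e^{-2L})$ we have (1) and

$$\max_i|X_i|\lesssim\sqrt L,\qquad\frac1d\sum_iX_i^2=\sum_ja_j^2g_j^2=1+o(1),\qquad\bar e=\rho+o(1).$$

Call this event $\mathcal G$. For P-FQJL, include in it the conclusion of Lemma 7. The event does not involve $I$.

On $\mathcal G$, the $d$ summands have empirical variance $\pi/2-\rho^2+o(1)$. Apply (T6), whose error term is $O(L^2/\sqrt m)=o(L)$. For each fixed $y>0$,

$$\mathbb P_I\big[\pm(\hat e-\bar e)\ge\sqrt y\,\varepsilon_0\big]=\exp\Big(-\frac{yL}{1-2\rho^2/\pi}+o(L)\Big).\tag{9}$$

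*Step 2: Part 1.* Define $x_1$ and $x_3$ by $\Gamma(\zeta)=\kappa x_1L$ and $|\hat e-\bar e|=\sqrt{x_3}\,\varepsilon_0$. Let $x_2\ge0$ be the least number with

$$|Q|\le\sqrt{2x_2L\,\Gamma(\zeta)/d}+4L\|\lambda\|_\infty.$$

Fix $y\in[0,2]^3$. Apply (9) given $(\zeta,\Pi,g)$, then (T2) given $(\zeta,\Pi)$, and then Lemma 6. This gives

$$\mathbb P[\mathcal G,\ x_i\ge y_i\text{ for }i=1,2,3]\le e^{-(y_1+y_2+y_3-o(1))L}.$$

Fix a small $\eta>0$. Finitely many such events, each with $y_1+y_2+y_3\ge1+\eta/2$, cover $\mathcal G\cap\{x_1+x_2+x_3>1+\eta\}$. Also $L\|\lambda\|_\infty\lesssim L^2/d=o(\varepsilon_0)$ on $\mathcal G$. So outside probability $o(e^{-L})$, Cauchy–Schwarz gives

$$\frac{|\hat e-\rho|}{\varepsilon_0}\le\sqrt{x_3}+\sqrt{bx_1x_2}+o(1)\le\sqrt{(1+\eta-x_1)(1+bx_1)}+o(1).$$

For $b\le1$, this is at most $1+\eta/2+o(1)$. Hence $\limsup\varepsilon_P/\varepsilon_0\le1$.

For the reverse inequality, take $\rho=0$. Lemmas 1 and 3, with a constant in place of $L$, give $\bar e=O(d^{-1/2})=o(\varepsilon_0)$ with probability at least $1/2$. Now apply (9) with any $y<1$.

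*Step 3: Part 2.* Let $b>1$, and let $\theta_*$ attain the maximum defining $\kappa$. Choose $x_0>0$ such that $(1-x)(1+bx)>1$ on $[x_0,2x_0]$. Choose a power of two $n$ with $2n\Psi(\theta_*)/L\in[x_0,2x_0]$.

It suffices to treat subsequences along which this ratio converges, say to $x_1$. By the equality case of Cauchy–Schwarz and continuity, there are fixed $x_2,x_3>0$ with

$$x_1+x_2+x_3<1,\qquad\sqrt{x_3}+\sqrt{bx_1x_2}>1.\tag{10}$$

Take a subspace $V$ with $n$ elements and an index $h_0\notin V$. Set

$$k=\mathbf 1_V/\sqrt n,\qquad q=z=\mathbf 1_{V+h_0}/\sqrt n.$$

By Cramér's theorem, the signs have mean at least $\theta_*$ on both cosets with probability $e^{-(x_1+o(1))L}$. On this event, the inner sums in (7), taken at $\theta=\zeta$ and $h\in V+h_0$, have average at least $\theta_*^2$. Therefore

$$\Gamma(\zeta)\ge2n\theta_*^4=(\kappa x_1+o(1))L.$$

For this pair, $\|\lambda\|_\infty\lesssim L/d$ always holds. So on the same event, $\sqrt L\,\|\lambda\|_\infty/|\lambda|\to0$. The logarithmic moment generating function of $Q/\sqrt{\Gamma(\zeta)/d}$ at $t\sqrt L$ is then $(t^2/2+o(1))L$ for every fixed $t$. The Gärtner–Ellis theorem gives

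$$\mathbb P_g\big[Q\ge\sqrt{2x_2L\,\Gamma(\zeta)/d}\,\big]=e^{-(x_2+o(1))L}.$$

Removing the complement of $\mathcal G$ costs only $O(e^{-2L})$. Combining this with (9), where $\rho=0$, we obtain

$$\mathbb P\big[\hat e\ge(\sqrt{x_3}+\sqrt{bx_1x_2}-o(1))\,\varepsilon_0\big]\ge e^{-(x_1+x_2+x_3+o(1))L}.$$

By (10), this proves part 2.

*Step 4: Part 3.* Use a pair $q,k$ of the same form, without the permutation. Condition on all $2n$ signs being positive, which has probability $e^{-x_1L}$ for $x_1=2n\log2/L$. Then $X_i=Y_{i+h_0}$. The $Y_i$ are constant on cosets of $V$ and independent across cosets. So $\bar e$ is the average of $d/(2n)$ independent copies of

$$\tfrac12\sqrt{\pi/2}\,\big(Y'\operatorname{sign}Y+Y\operatorname{sign}Y'\big),$$

where $Y,Y'$ are independent standard Gaussians. This variable is centered and sub-Gaussian, with variance $(\pi+2)/4$. Thus $\bar e$ has conditional variance $\kappa'x_1L/d$, where $\kappa'=(\pi+2)/(4\log2)$.

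For $n\asymp L$ we have $d/(2n)\gg L$. Cramér's moderate deviation theorem then gives $\bar e\ge\sqrt{2\kappa'x_1x_2L^2/d}$ with conditional probability $e^{-(x_2+o(1))L}$. Equation (9) did not use the permutation. So we may choose $n,x_2,x_3$ and conclude as in Step 3, with $b'=2\kappa'\beta/\pi$ in place of $b$. The condition $b'>1$ is exactly $\beta>2\pi\log2/(\pi+2)$. ∎

### B.6 Key-Cache Distortion

**Proof of Corollary 2.** The condition $r^2L\le c\gamma d$ makes $t_2$ a small multiple of $\varepsilon$. The lower bound on $m$ does the same for the other two terms. By Theorem 1 or 2 and a union bound over the keys, with probability at least $1-\delta$ every logit has error at most $\varepsilon r^2/\sqrt d=\gamma/4$. As in [14, 19], each score then changes by a factor between $e^{-\gamma/2}$ and $e^{\gamma/2}$, which is a relative error of at most $\gamma$. ∎
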